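# MINIMAL INVASION WITH RANDOMLY PERTURBED DATA: THE COMPLEXITY OF SEMI-SMOOTH NEWTON CONTINUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pointwise state constraints are commonly treated by Moreau–Yosida regularization, a semi-smooth Newton method, and a geometric increase of the penalty parameter $\gamma$. We bound the total work of this procedure for the minimal invasion problem in dimension $n\ge2$. The observation domain is smooth, the data are piecewise smooth, and the control consists of finitely many wells or acts at a distance from the observation domain. After an arbitrarily small, suitably nondegenerate Gaussian perturbation of the data, almost surely either the solution is zero or the following holds, with constants depending on the realization. The multiplier is a finite sum of Dirac measures, and the regularization error has exact order $\gamma^{-2/(n+3)}$ or $\gamma^{-2/(n+2)}$. A fixed number of damped Newton steps per value of $\gamma$ suffices, so accuracy $\varepsilon$ costs $O(\log\frac1\varepsilon)$ steps, uniformly over sufficiently fine discretizations. With extrapolated starting values, $37\log\log\frac1\varepsilon+O(1)$ steps suffice in function space. The uniform step bound does not extend to all data: in a planar example with one well, descent along Newton directions needs at least a multiple of $\gamma^{1/50}$ steps after a single update of $\gamma$.

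**Mathematics Subject Classification.** 49M15, 49K20, 90C34.

**Keywords and phrases.** State constraints, Moreau–Yosida regularization, semi-smooth Newton method, complexity.

## 1. Introduction

Our subject is the numerical solution of

$$
\begin{aligned}
\min_{c\in\mathbb R,\ u\in U}\quad&\frac{c^2}2+\frac\alpha2|u|_U^2\\
\text{s.t.}\quad&y=y^0+Su,\qquad-\beta_2c+\psi_2\le y\le\beta_1c+\psi_1\quad\text{in }\overline{\omega}_0 .
\end{aligned}\tag{P}
$$

Here $\omega_0\subset\mathbb R^n$, $n\ge2$, is a bounded smooth domain, $U$ is a separable Hilbert space, $S$ is linear, $\alpha,\beta_1,\beta_2>0$, and $\psi_2\le\psi_1$. Regularity assumptions are stated in Section 2.

The model case is the minimal invasion problem of Clason, Ito and Kunisch [2]. There $A$ is an elliptic operator on $\Omega\supset\omega_0$ with Dirichlet conditions, and

$$
U=\mathbb R^m,\qquad y^0=A^{-1}f,\qquad Su=A^{-1}\sum_{i=1}^mu_i\chi_{\omega_i}.
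$$

The wells $\omega_i$ are used to limit the peak concentration that a pollutant $f$ produces in the town $\omega_0$.

In [2] the constraints are penalized with a parameter $\gamma$, which is increased geometrically, and each penalized problem is solved by a semi-smooth Newton method. For fixed $\gamma$ this method converges locally superlinearly. The experiments there show two further facts. The regularization error decays faster than the proved rate. Also, no value of $\gamma$ needs more than eight Newton steps, although $\gamma$ reaches $10^9$. Local theory does not explain the second observation, because the multipliers converge to measures and the constants degenerate with $\gamma$.

We give a rigorous account of both effects. After a Gaussian perturbation of $y^0$ satisfying the conditions of Section 3, the solution is almost surely zero or *regular*, which means in particular that it has finitely many nondegenerate contact points (Theorem 3.3). For a regular solution we prove the following.

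* The error in $(u,c)$ has exact order $\gamma^{-2/(n+3)}$ if some contact point lies on $\partial\omega_0$, and $\gamma^{-2/(n+2)}$ otherwise (Theorem 3.5).
* For every update factor and every starting point, a fixed number of Armijo-damped Newton steps per value of $\gamma$ suffices. The damping is eventually inactive (Theorem 4.3). The same count holds for all sufficiently fine discretizations with an exactly integrated penalty (Theorem 4.4).
* With extrapolated starting values, the method converges globally and superlinearly to the solution of the *unregularized* problem (Theorem 4.5).

Theorem 5.1 shows that the uniform step bound can fail for a solution that is not regular. Our constants depend on the data, and we do not estimate this dependence. Distributed $L^2$ controls acting inside $\omega_0$ are not covered.

Moreau–Yosida continuation for state constraints was developed in [6, 9]. The estimates of [7] bound the constraint violation and the error in the objective, and identify a single contact point as the critical case. Passing from the objective to the control by strong convexity loses a square root. The mesh-independence theory of [8] concerns a fixed semi-smooth equation, while without regularization the iteration counts of active set methods can grow under refinement [13]. Complexity estimates in function space exist for interior point methods [10]. We know of no earlier bound on the Newton steps along the Moreau–Yosida path that is uniform in $\gamma$ for a problem with measure-valued multipliers.

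Several of our tools are classical. Reduction to finitely many contact points, its genericity in finite dimensions, and fast local methods that track these points belong to semi-infinite programming [5]. The algorithms below never locate contact points. Smooth penalty trajectories and their use for acceleration go back to [3, 4] for finitely many constraints. Counting active constraints by Stein's identity follows an idea from statistics [12]. The main new steps are an exact normal form of the integral penalty and a rescaling under which the Newton map has a nonsingular limit.

Section 2 fixes the assumptions and the regularization. Section 3 treats the optimality system and the regularization error. Section 4 contains the complexity bounds, and Section 5 the degenerate example.

## 2. Assumptions and regularization

The following is assumed throughout.

**(A)** There is a closed set $\Sigma\subset\overline\omega_0$ such that $y^0,\psi_1,\psi_2$ belong to, and $S$ maps continuously into, both $C^\infty(\overline\omega_0\setminus\Sigma)$ and $C^{1,\mu}(\overline\omega_0)$ for every $\mu<1$. The sets $\Sigma\cap\omega_0$ and $\Sigma\cap\partial\omega_0$ are covered by finitely many smooth hypersurfaces of $\omega_0$ and of $\partial\omega_0$, respectively.

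Suppose that $A$ has smooth coefficients, $\overline\omega_0\subset\Omega$, and $f,\psi_1,\psi_2$ are smooth near $\overline\omega_0$. Interior regularity then gives (A) for wells whose smooth boundaries meet $\partial\omega_0$ transversally or not at all. It also gives (A), with $\Sigma=\emptyset$, for boundary controls and for distributed controls at positive distance from $\omega_0$.

Let $X=U\times\mathbb R$, with $|x|^2=\alpha|u|_U^2+c^2$ for $x=(u,c)$. Let $K$ be the disjoint union of two copies of $\overline\omega_0$, with Lebesgue measure. Set $z_x=y-\beta_1c-\psi_1$ on the first copy and $z_x=\psi_2-\beta_2c-y$ on the second. Then

$$
z_x(q)=(a(q),x)-b(q),\qquad a(q)=(\pm\alpha^{-1}S^*\mathrm{ev}_q,\,-\beta_i),
$$

where $\mathrm{ev}_q$ is point evaluation. Problem (P) becomes

$$
\min\ \tfrac12|x|^2\quad\text{s.t.}\quad z_x\le0\text{ on }K. \tag{2.1}
$$

It is strictly feasible and has a unique solution $x^*$. The regularized functional

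$$
F_\gamma(x)=\tfrac12|x|^2+\gamma P(x),\qquad P(x)=\tfrac12\int_K(z_x)_+^2,
$$

has a unique minimizer $x_\gamma$. Its gradient and the Newton derivative of the gradient are

$$
\nabla F_\gamma(x)=x+\gamma\int_K(z_x)_+a,\qquad H_\gamma(x)=I+\gamma\int_{\{z_x>0\}}a\otimes a .
$$

The Newton direction is $d=-H_\gamma(x)^{-1}\nabla F_\gamma(x)$. The full step $x+d$ is the step of [2] after elimination of state and adjoint. We write $H[v]=(Hv,v)$. A *damped step* is $x+sd$, where $s$ is the largest of $1,\frac12,\frac14,\dots$ such that

$$
F_\gamma(x+sd)\le F_\gamma(x)-\tfrac s4H_\gamma(x)[d]. \tag{2.2}
$$

**Lemma 2.1.** *Let $\Lambda=1+\gamma\int_K|a|^2$. A damped step multiplies $F_\gamma-\min F_\gamma$ by at most $1-1/(4\Lambda^2)$. Moreover, $|x-x_\gamma|\le|\nabla F_\gamma(x)|$.*

*Proof.* The functional is $1$-strongly convex, which gives the last claim. Its gradient is $\Lambda$-Lipschitz, and $I\le H_\gamma\le\Lambda I$. Hence every $s\le1/\Lambda$ satisfies (2.2), and the chosen $s$ is at least $1/(2\Lambda)$. Finally, $H_\gamma[d]\ge|\nabla F_\gamma|^2/\Lambda\ge2(F_\gamma-\min F_\gamma)/\Lambda$. □

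Constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ are independent of $\gamma$, which is taken large.

## 3. Optimality system and regularization error

We first determine the structure of the multiplier, and then that of the penalty near $x^*$. By strict feasibility, $x^*$ is characterized by the existence of a measure $\lambda\ge0$ with

$$
x^*=-\int_Ka\,d\lambda,\qquad z_{x^*}\le0,\qquad\operatorname{supp}\lambda\subset\{z_{x^*}=0\}. \tag{3.1}
$$

**Definition 3.1.** The solution is *regular* if the following hold.

1. The contact set $\{z_{x^*}=0\}$ consists of points $q_1,\dots,q_k$, $k\ge1$, none of them in $\Sigma$.
2. The vectors $a(q_j)$ are linearly independent, and $x^*=-\sum_j\lambda_ja(q_j)$ with all $\lambda_j>0$.
3. At interior points $q_j$, the Hessian of $z_{x^*}$ is negative definite. At boundary points $q_j$, the Hessian of $z_{x^*}|_{\partial K}$ is negative definite and the outer normal derivative is positive.

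We now replace $y^0$ by $y^0+\zeta$, where $\zeta$ is a centered Gaussian random element of $C^\infty(\overline\omega_0)$. We call $\zeta$ *admissible* if it satisfies (N1) or (N1′) and, when $\dim U=\infty$, also (N2).

**(N1)** The derivatives of $\zeta$ of order at most two, at any finite set of distinct points, have a nondegenerate joint law.

**(N1′)** The same holds for $\zeta|_{\partial\omega_0}$ in coordinates of $\partial\omega_0$. Moreover, $\Sigma=\emptyset$, and one uniformly elliptic operator with smooth coefficients and no zero order term annihilates $\zeta$, $y^0-\psi_i$ and all $Su$ in $\omega_0$.

**(N2)** $\zeta=\sigma\sum_iW_iS\varphi_i+\zeta'$, where $\sigma>0$, $(\varphi_i)$ is an orthonormal basis of $U$, the $W_i$ are independent standard normal variables, and $\zeta'$ is independent of them.

Admissibility is preserved when $\zeta$ is multiplied by an arbitrarily small positive number.

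**Remark 3.2.** The stationary field with covariance $e^{-|q-q'|^2}$ satisfies (N1). If $\Sigma=\emptyset$, adding an independent series as in (N2) makes it admissible for any $U$.

Condition (N1′) covers a town that contains neither sources nor controls. Let $A$ have smooth coefficients and no zero order term, and let the $\psi_i$ be constant. Add white noise to $f$ on a nonempty open set $D\Subset\Omega\setminus\overline\omega_0$.

Suppose that a combination $T$ of tangential derivatives at finitely many points of $\partial\omega_0$ has zero variance on the resulting $\zeta$. Then $v=A^{-*}T$ vanishes on $D$. By unique continuation, $v$ is supported at those points. If $v\ne0$, the leading symbol of $T=A^*v$ at one of them is a nonzero multiple of the principal symbol of $A$. It therefore depends on the normal variable, which is impossible. Thus (N1′) holds. So does (N2) if $U=L^2(D')$ with $D'\subset D$.

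**Theorem 3.3.** *If $\zeta$ is admissible, then almost surely $x^*=0$ or $x^*$ is regular. Put $k=0$ in the first case, and let $\beta=\min(\beta_1,\beta_2)$. Under* (N2),

$$
\mathbb E\,k\le1+\frac{(\mathbb E\|b\|_\infty^2)^{1/2}(\mathbb E\|\zeta\|_\infty^2)^{1/2}}{\alpha\beta^2\sigma^2}. \tag{3.2}
$$

*Proof. Step 1: finitely many atoms.* If $\dim U<\infty$, Carathéodory's theorem provides a finitely supported multiplier.

Now assume (N2). Let $x_N$ solve (2.1) with $u$ restricted to $U_N=\operatorname{span}(\varphi_1,\dots,\varphi_N)$, and let $a_N$ be the projection of $a$ onto $U_N\times\mathbb R$. Choose a representation

$$
x_N=-\sum_{j=1}^{k_N}\lambda_ja_N(q_j),\qquad\lambda_j>0,\quad z_{x_N}(q_j)=0, \tag{3.3}
$$

with $k_N$ minimal. The vectors $a_N(q_j)$ are then independent. Since $(0,\|b\|_\infty/\beta)$ is feasible, the $c$-component of (3.3) gives

$$
\sum_j\lambda_j\le\|b\|_\infty/\beta^2. \tag{3.4}
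$$

By compactness, $k_N$ is lower semicontinuous in $b$ and hence measurable.

Condition on all the noise except $w=\sigma\sum_{i\le N}W_i\varphi_i$. Then $x_N+(w,0)$ is the projection of $(w,0)$ onto a closed convex set independent of $w$. Consequently $\Phi(w)=-u_N$ is monotone and $1$-Lipschitz.

If $(v,0)$ is small and lies in the span of the $a_N(q_j)$, then $-x_N+(v,0)$ is still a positive combination of these normals. The projection is therefore unchanged, and $\Phi(w+v)=\Phi(w)+v$. Such $v$ span a space of dimension at least $k_N-1$. Together with monotonicity, this gives $\operatorname{div}\Phi\ge k_N-1$ almost everywhere. Gaussian integration by parts, (3.3) and (3.4) yield

$$
\mathbb E\,k_N-1\le\sigma^{-2}\,\mathbb E\,(w,\Phi(w))_U\le\frac{\mathbb E\big[\|b\|_\infty\|Sw\|_\infty\big]}{\alpha\beta^2\sigma^2}.
$$

As $Sw=\mathbb E[\zeta\mid w]$, the Cauchy–Schwarz and Jensen inequalities bound $\mathbb E\,k_N$ by the right side of (3.2).

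If $\dim U=\infty$, Fatou's lemma gives the same bound for $\mathbb E\liminf k_N$. Almost surely we can thus choose a subsequence on which $k_N$ equals its finite lower limit and the $\lambda_j,q_j$ converge. Then $x_N$ converges strongly by (3.3), and the limit satisfies (3.1). So $x^*$ has a multiplier with at most $\liminf k_N$ atoms.

In all cases, fix a multiplier with the least number of atoms $q_1,\dots,q_k$. Its weights are positive and the $a(q_j)$ are independent.

*Step 2: nondegeneracy under* (N1). If $x^*\ne0$, then $c^*>0$ by (3.1). Hence the two bounds are never active at the same point of $\overline\omega_0$.

Let $D$ denote the gradient at interior points and the tangential gradient at boundary points. With $x=-\sum\lambda_ja(q_j)$, the pairs $(\lambda_j,q_j)$ solve

$$
z_x(q_j)=0,\qquad Dz_x(q_j)=0,\qquad j=1,\dots,k .
$$

This system has as many equations as unknowns. Each possible failure of regularity leads to a system with one more equation than unknowns:

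* If $q_j\in\Sigma$, restrict $q_j$ to one of the hypersurfaces in (A).
* If there is another contact point $q$, add the unknown $q$ and the equations $z_x(q)=0$, $Dz_x(q)=0$.
* If the relevant Hessian at $q_j\notin\Sigma$ is singular, add a unit vector $v$ and the equations $D^2z_x(q_j)v=0$.
* If a normal derivative vanishes, add this equation.

In local coordinates we obtain countably many systems $Z=0$, where $Z$ maps a compact cube of some dimension $N$ to $\mathbb R^{N+1}$. By (A), $Z$ is Hölder continuous of every order $\mu<1$. Its random part consists of independent functionals of the 2-jets of $\zeta$ at distinct points. By (N1), the values of $Z$ therefore have uniformly bounded densities.

We use Bulinskaya's covering argument, see [1]. Cover the cube by $O(\rho^{-N})$ balls of radius $\rho$. The probability that $Z$ has a zero and Hölder constant at most $M$ is $O(\rho^{-N}(M\rho^\mu)^{N+1})$. For $\mu>N/(N+1)$ this tends to zero with $\rho$. Hence almost surely none of the failures occurs.

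*Step 3: the case* (N1′). By the maximum principle, (2.1) is equivalent to the problem with constraints on $\partial K$ only. Apply Steps 1 and 2 to that problem. If $x^*\ne0$, its contact set is finite, so $z_{x^*}$ does not vanish identically on either copy of $\overline\omega_0$. The strong maximum principle excludes interior contact, and Hopf's lemma gives positive normal derivatives. □

**For the rest of this section and in Section 4, the data are fixed and $x^*$ is regular.** Put

$$
p_j=\begin{cases}(n+2)/2,&q_j\text{ interior},\\(n+3)/2,&q_j\in\partial K,\end{cases}\qquad p=\max_jp_j,\qquad p'=\min_jp_j .
$$

**Proposition 3.4.** *Near $x^*$ there are $C^3$ functions $G_j$ such that*

$$
P(x)=\sum_{j=1}^k\frac{G_j(x)_+^{\,p_j+1}}{p_j+1}. \tag{3.5}
$$

*They satisfy $G_j(x^*)=0$ and $n_j:=\nabla G_j(x^*)=\kappa_ja(q_j)$ with $\kappa_j>0$. Moreover, $\nabla^2G_j(x^*)[v]\ge0$ whenever $(n_j,v)=0$.*

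*Proof.* For $x$ near $x^*$, the function $z_x$ is uniformly negative outside fixed small neighborhoods of the $q_j$. Let $g_j(x)$ be its maximum in the $j$-th neighborhood. The Morse lemma with parameters shows that $g_j$ is smooth and gives coordinates, depending smoothly on $x$, in which

$$
z_x=g_j(x)-|\theta|^2-r. \tag{3.6}
$$

At an interior point, $\theta\in\mathbb R^n$ and $r$ is absent. At a boundary point, apply the Morse lemma to the trace to obtain $\theta\in\mathbb R^{n-1}$. Then take $r\ge0$ to be the decrease of $z_x$ along the inner normal. This is a coordinate because the normal derivative is nonzero.

As a maximum of affine functions, $g_j$ is convex, and $\nabla g_j(x^*)=a(q_j)$.

Let $\rho(x,\theta,r)>0$ be the Jacobian density. By scaling, the $j$-th neighborhood contributes $(g_j)_+^{p_j+1}R(x,\sqrt{(g_j)_+})$ to $P$, where

$$
R(x,s)=\tfrac12\int(1-|\theta|^2-r)_+^2\,\rho(x,s\theta,s^2r)\,d\theta\,dr .
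$$

The function $R$ is smooth, positive, and even in $s$. Hence $\widetilde R(x,t)=R(x,\sqrt t)$ is smooth up to $t=0$. Indeed, $\partial_t\widetilde R=\frac12\int_0^1\partial_s^2R(x,\varsigma\sqrt t)\,d\varsigma$ is again a smooth even function of $\sqrt t$, and the argument can be iterated.

Extend $\widetilde R$ to $t<0$ by its cubic Taylor polynomial in $t$, and set

$$
G_j=g_j\,\big((p_j+1)\widetilde R(x,g_j)\big)^{1/(p_j+1)} .
$$

All claims follow, since $\nabla^2G_j(x^*)[v]=\kappa_j\nabla^2g_j(x^*)[v]$ for $v\perp a(q_j)$. □

By (3.6) the zero set of $z_x$ is a null set. Thus $H_\gamma$ is the classical Hessian of $F_\gamma$ near $x^*$. We write $\nu_j=\lambda_j/\kappa_j$, so that $x^*=-\sum\nu_jn_j$.

**Theorem 3.5.** *If $x^*$ is regular, there are $v_1,v_2\in X$ such that*

$$
x_\gamma=x^*+\gamma^{-2/(n+2)}v_1+\gamma^{-2/(n+3)}v_2+O(\gamma^{-4/(n+3)}). \tag{3.7}
$$

*Moreover, $\gamma G_j(x_\gamma)^{p_j}\to\nu_j$ and $|x_\gamma-x^*|\asymp\max_Kz_{x_\gamma}\asymp\gamma^{-1/p}$.*

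*Proof.* Consider the system

$$
x+\sum_j\tilde\nu_j\nabla G_j(x)=0,\qquad G_j(x)=\epsilon_j\tilde\nu_j^{1/p_j}\quad(1\le j\le k)
$$

for $(x,\tilde\nu)$, with parameter $\epsilon\in\mathbb R^k$. At $\epsilon=0$ it is solved by $(x^*,\nu)$. Its derivative there is an invertible saddle point operator, because the $n_j$ are independent and $I+\sum\nu_j\nabla^2G_j(x^*)$ is coercive on their orthogonal complement.

The implicit function theorem gives a $C^2$ solution branch. For $\epsilon_j=\gamma^{-1/p_j}$ we have $\tilde\nu_j=\gamma G_j(x)^{p_j}$. By (3.5), the first equation then reads $\nabla F_\gamma(x)=0$, so $x=x_\gamma$.

Taylor's formula gives (3.7) and $|x_\gamma-x^*|\lesssim\gamma^{-1/p}$. The remaining claims follow from $g_j(x_\gamma)\asymp G_j(x_\gamma)\asymp\gamma^{-1/p_j}$. □

For $n=2$ and boundary contact, the squared error is thus exactly of order $\gamma^{-4/5}$. The bound in [2] is $O(\gamma^{-1/3})$.

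## 4. Semi-smooth Newton method

Newton's method is invariant under linear changes of the unknowns and of the equations. We choose these changes so that the limit $\gamma\to\infty$ becomes nonsingular. Set

$$
\delta=\gamma^{-1/p},\qquad\delta_j=(\nu_j/\gamma)^{1/p_j}.
$$

Then $\delta_j/\delta$ converges, possibly to zero. Since $p<2p_j$, we also have

$$
\delta^2/\delta_j\to0. \tag{4.1}
$$

Let $V=\{n_1,\dots,n_k\}^\perp$, with orthogonal projection $\Pi$, and let $e_j\in V^\perp$ be the basis dual to the $n_j$. For $w=(t,\xi)\in\mathbb R^k\times V$ define

$$
L_\gamma w=\sum_j\delta_jt_je_j+\delta\xi,\qquad M_\gamma v=\big(((v,e_j))_j,\ \delta^{-1}\Pi v\big),\qquad E_\gamma(w)=M_\gamma\nabla F_\gamma(x^*+L_\gamma w).
$$

The operators $L_\gamma/\delta$ converge in norm to some $L_\infty$. In the coordinates $x=x^*+L_\gamma w$, the full Newton step is

$$
\mathcal N_\gamma(w)=w-E_\gamma'(w)^{-1}E_\gamma(w).
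$$

Let $w_\gamma$ be the coordinate of $x_\gamma$, and put $\mathcal W_R=\{R^{-1}\le t_j\le R,\ |\xi|\le R\}$. The operators $Q_j=\Pi\nabla^2G_j(x^*)|_V$ are nonnegative by Proposition 3.4.

**Proposition 4.1.** *On every $\mathcal W_R$, the maps $E_\gamma$ and their first two derivatives converge uniformly to those of*

$$
E_\infty(w)=\Big(\big(\nu_j(t_j^{p_j}-1)\big)_j,\ \ \xi+\sum_j\nu_jt_j^{p_j}\,\Pi\nabla^2G_j(x^*)L_\infty w\Big).
$$

*Moreover, uniformly in $w\in\mathcal W_R$ and $v\in X$, we have $H_\gamma(x^*+L_\gamma w)[v]=(1+o(1))\widehat H_\gamma(t)[v]$, where*

$$
\widehat H_\gamma(t)[v]=|v|^2+\sum_j\nu_j\Big(t_j^{p_j}Q_j[\Pi v]+p_jt_j^{p_j-1}\frac{(n_j,v)^2}{\delta_j}\Big).
$$

*Proof.* Put $x=x^*+L_\gamma w$ and $h_j(w)=G_j(x)/\delta_j$. Since $\|L_\gamma\|\lesssim\delta$, Taylor's formula gives $h_j=t_j+O(\delta^2/\delta_j)$ in $C^2(\mathcal W_R)$. By (4.1), $h_j\to t_j$. From (3.5),

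$$
\nabla F_\gamma(x)=L_\gamma w+\sum_j\nu_j\big(h_j^{p_j}\nabla G_j(x)-n_j\big).
$$

In $C^2(\mathcal W_R)$ we have $\nabla G_j(x)\to n_j$ and $\delta^{-1}\Pi\nabla G_j(x)\to\Pi\nabla^2G_j(x^*)L_\infty w$. This proves the first claim.

Next,

$$
H_\gamma(x)[v]=|v|^2+\sum_j\nu_j\Big(h_j^{p_j}\nabla^2G_j(x)[v]+p_jh_j^{p_j-1}\frac{(\nabla G_j(x),v)^2}{\delta_j}\Big).
$$

The second claim follows from $|v-\Pi v|^2\lesssim\delta\widehat H_\gamma(t)[v]$ and $\delta_j^{-1/2}|\nabla G_j(x)-n_j|\lesssim\delta\delta_j^{-1/2}\to0$. □

Fix $\tau\in(0,1)$. The next proposition describes the update from $\tau\gamma$ to $\gamma$.

**Proposition 4.2.** *The points $w_\gamma$ converge to some $w_\infty$. There are $\varrho>0$ and $l_0\in\mathbb N$ such that, for all large $\gamma$, the following hold with $\mathcal B=\{|w-w_\infty|\le\varrho\}$.*

1. *If $|w-w_\gamma|\le\varrho/2$, then $w\in\mathcal B$, the damped step from $w$ is full, and $|\mathcal N_\gamma(w)-w_\gamma|\le|w-w_\gamma|^2/\varrho$.*
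2. *From any point of $x^*+L_{\tau\gamma}\mathcal B$, all damped steps for $F_\gamma$ are full. After $l_0$ steps, $|w-w_\gamma|\le\varrho/2$.*

*Proof. The limit iteration.* The second component of $E_\infty$ has the form $B(t)\xi+\phi(t)$, where $B$ and $\phi$ are smooth for $t>0$ and

$$
B(t)=I+\sum_j\nu_jt_j^{p_j}Q_j\ge I.
$$

Thus $E_\infty'$ is block triangular, with uniformly bounded inverse on $\mathcal W_R$. It follows that $\mathcal N_\gamma\to\mathcal N_\infty$ uniformly on $\mathcal W_R$, and that $\mathcal N_\infty$ is Lipschitz there.

The only zero of $E_\infty$ is $w_\infty=(\mathbf 1,\xi_\infty)$, where $\xi_\infty=-B(\mathbf 1)^{-1}\phi(\mathbf 1)$. By Theorem 3.5 and (4.1), $w_\gamma$ is bounded and its $t$-component tends to $\mathbf 1$. Since $E_\infty(w_\gamma)\to0$, we obtain $w_\gamma\to w_\infty$.

The map $\mathcal N_\infty$ is explicit:

$$
t_j^+=t_j-\frac{t_j^{p_j}-1}{p_jt_j^{p_j-1}},\qquad
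\xi^+=-B(t)^{-1}\Big(\phi(t)+\sum_j(t_j^+-t_j)\big(\partial_jB(t)\xi+\partial_j\phi(t)\big)\Big). \tag{4.2}
$$

By convexity, the scalar iterates are at least $1$ after the first step and then decrease to $1$. For $t$ in a compact subset of $(0,\infty)^k$, (4.2) gives

$$
|\xi^+-\xi_\infty|\lesssim|t-\mathbf 1|(1+|\xi|).
$$

Therefore the orbits starting in any $\mathcal W_R$ stay in some $\mathcal W_{R'}$ and converge uniformly to $w_\infty$.

*Acceptance of full steps.* Define $\vartheta$ by $(1+\vartheta)^p=5/4$. Suppose that a full step joins two points of $\mathcal W_R$ and satisfies $t_j^+\le(1+\vartheta)t_j$ for all $j$. By Proposition 4.1, $H_\gamma(x+sd)\le\frac32H_\gamma(x)$ for $0\le s\le1$ and large $\gamma$. Taylor's formula then gives (2.2) with $s=1$.

*Conclusion.* Near $w_\infty$, both $(E_\gamma')^{-1}$ and $E_\gamma''$ are uniformly bounded. Choose $\varrho<1/4$ so small that the quadratic estimate in (1) holds on $\mathcal B$, and that (4.2) gives $t_j^+\le(1+\vartheta/2)t_j$ whenever $t_j\ge1-2\varrho$. For large $\gamma$ we have $|w_\gamma-w_\infty|\le\varrho/4$, and (1) follows.

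We have $L_{\tau\gamma}=L_\gamma\mathcal D$ with the fixed map $\mathcal D(t,\xi)=((\tau^{-1/p_j}t_j)_j,\tau^{-1/p}\xi)$. Choose $l_0$ such that $\mathcal N_\infty^{l_0}(\mathcal D\mathcal B)$ lies within $\varrho/8$ of $w_\infty$. Along these limit orbits, $t_j\ge1-\varrho$. For large $\gamma$, the first $l_0$ iterates of $\mathcal N_\gamma$ stay within $\varrho/8$ of them. These steps are thus accepted, and they end within $\varrho/2$ of $w_\gamma$. Part (1) applies thereafter. □

---

**Algorithm 1.** Continuation with a fixed factor

1. Choose $x^0\in X$, $\gamma_0>0$, $\tau\in(0,1)$ and $l^*\in\mathbb N$.
2. For $i=1,2,\dots$, set $\gamma_i=\gamma_{i-1}/\tau$, and obtain $x^i$ from $x^{i-1}$ by $l^*$ damped steps for $F_{\gamma_i}$.

---

**Theorem 4.3.** *Let $x^*$ be regular and $\tau\in(0,1)$.*

1. *For every $x^0$ and $\gamma_0$, and all sufficiently large $l^*$, Algorithm 1 satisfies $|x^i-x^*|\lesssim\gamma_i^{-1/p}$ for all $i$. All but finitely many of its steps are full. In particular, accuracy $\varepsilon$ requires $O(\log\frac1\varepsilon)$ Newton steps in total.*
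2. *For large $\gamma$, the iterates $x_l$ for $F_\gamma$ started at $x_{\tau\gamma}$ satisfy*
$$
|x_l-x_\gamma|\lesssim\gamma^{-1/p}\,2^{-2^{l-l_0}}\qquad(l\ge l_0).
$$
*For fixed $l$, the ratio $\max z_{x_l}/\max z_{x_\gamma}$ converges as $\gamma\to\infty$ to the $l$-th Newton iterate $T_l$ for the scalar equation $T^p=1$, with $T_0=\tau^{-1/p}$.*

*Proof.* Choose $i_0\ge1$ such that Proposition 4.2 holds for $\gamma\ge\gamma_{i_0}$. Since $F_{\gamma/\tau}\le F_\gamma/\tau$, all objective values up to stage $i_0$ are at most $\tau^{-i_0}F_{\gamma_0}(x^0)$, whatever $l^*$ is. By Lemma 2.1, every sufficiently large $l^*\ge l_0$ gives $x^{i_0}\in x^*+L_{\gamma_{i_0}}\mathcal B$. Proposition 4.2 propagates this inclusion to all later stages, with full steps. As $\|L_\gamma\|\lesssim\delta$, this proves (1).

The estimate in (2) follows by iterating Proposition 4.2(1). For fixed $l$, the coordinates of $x_l$ converge to $\mathcal N_\infty^l(\mathcal Dw_\infty)$. Finally,

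$$
\max z_x=\max_jg_j(x)=(1+o(1))\max_j\delta_jt_j/\kappa_j .
$$

Only indices with $p_j=p$ contribute for large $\gamma$, and for these the limit of $t_j$ is $T_l$. □

The limiting convergence history thus depends only on $p$ and $\tau$. For $n=2$, boundary contact and $\tau=0.1$, the values $T_l-1$ are approximately

$$
1.5,\quad0.61,\quad0.16,\quad0.016,\quad2\cdot10^{-4},\quad3\cdot10^{-8},\quad6\cdot10^{-16}.
$$

We turn to discretization. Replace $a,b$ by bounded measurable $a_h,b_h$ with

$$
\sup_K|a_h-a|+\sup_K|b_h-b|\le\varepsilon_h,
$$

and integrate the penalty exactly. No smoothness of the discrete states is required.

**Theorem 4.4.** *Let $x^*$ be regular, and fix $x^0,\gamma_0,\tau$. There are $l^*$, $\eta_0>0$ and $C$, independent of the discretization, such that the discrete Algorithm 1 satisfies*

$$
|x_h^i-x^*|\le C\gamma_i^{-1/p}\qquad\text{whenever}\quad\varepsilon_h\le\eta_0\,\gamma_i^{-1/p-1/(2p')}.
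$$

*In particular, as $\varepsilon_h\to0$ it reaches the error $O(\varepsilon_h^{2p'/(2p'+p)})$ in $O(\log\frac1{\varepsilon_h})$ Newton steps.*

*Proof.* Put $\eta=\varepsilon_h/(\delta\min_j\delta_j^{1/2})$. The hypothesis gives $\eta\lesssim\eta_0$, and (4.1) gives $\varepsilon_h/\delta_j\lesssim\eta$.

Let $x\in x^*+L_\gamma\mathcal W_R$. Then $|z_x^h-z_x|\le C\varepsilon_h$. In the $j$-th chart (3.6), define

$$
\mathcal A_j=\{z_x\ge-C\varepsilon_h\},\qquad\mathcal A_j'=\{|z_x|\le C\varepsilon_h\}.
$$

Both active sets lie in $\bigcup\mathcal A_j$, and their indicator functions $\chi,\chi_h$ differ only on $\bigcup\mathcal A_j'$. The set $\{|\theta|^2+r\le g\}$ has volume proportional to $g^{p_j-1}$, and $g_j(x)\asymp\delta_j$. Hence

$$
\gamma|\mathcal A_j|\lesssim\delta_j^{-1},\qquad\gamma|\mathcal A_j'|\lesssim\varepsilon_h\delta_j^{-2}.
$$

The set $\mathcal A_j$ lies within $O(\delta+\delta_j^{1/2})=O(\delta_j^{1/2})$ of $q_j$. Since $\Pi a(q_j)=0$ and $\|M_\gamma\|\lesssim\delta^{-1}$, on this set we have

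$$
|z_x^h|\lesssim\delta_j,\qquad|M_\gamma a|\lesssim\delta_j^{1/2}/\delta,\qquad|L_\gamma^*a|+|L_\gamma^*a_h|\lesssim\delta_j .
$$

Insert these bounds into

$$
\begin{aligned}
(z_x^h)_+a_h-(z_x)_+a&=\big((z_x^h)_+-(z_x)_+\big)a+(z_x^h)_+(a_h-a),\\
\chi_h(a_h,v)a_h-\chi(a,v)a&=(\chi_h-\chi)(a,v)a+\chi_h(a_h-a,v)a+\chi_h(a_h,v)(a_h-a).
\end{aligned}
$$

This gives

$$
|M_\gamma(\nabla F_\gamma^h-\nabla F_\gamma)|+\|M_\gamma(H_\gamma^h-H_\gamma)L_\gamma\|\lesssim\eta .
$$

For small $\eta_0$, therefore, $|\mathcal N_\gamma^h-\mathcal N_\gamma|\lesssim\eta$ on $\mathcal W_R$. Using $(a,v)^2\lesssim(n_j,v)^2+\delta_j|v|^2$ on $\mathcal A_j$, we similarly get

$$
|H_\gamma^h[v]-H_\gamma[v]|\lesssim\eta\,\widehat H_\gamma(t)[v].
$$

Along a segment, $H_\gamma^h$ gives the second derivative of $F_\gamma^h$ almost everywhere. For small $\eta_0$ and large $\gamma$, the acceptance argument and the comparison of the first $l_0$ steps in Proposition 4.2 thus remain valid. Afterwards the ball $|w-w_\gamma|\le\varrho/2$ is invariant, since its image lies within $\varrho/4+O(\eta)$ of $w_\gamma$.

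In the finitely many initial stages, Lemma 2.1 holds uniformly in the discretization, and the discrete minimizers are within $O(\varepsilon_h)$ of the continuous ones. The induction in Theorem 4.3 now applies. For the last claim, stop at the last stage allowed by the hypothesis. □

The final exponent is at least $8/13$, and it equals $2/3$ if all contact points are of one type. When $\varepsilon_h$ is of order $h^2$ up to logarithms, the latter gives a control error of order $h^{4/3}$ up to logarithms. For comparison, the general estimate in [11] for the related unregularized tracking problem is $h|\log h|^{1/2}$. A higher order is obtained there under further conditions on the contact set.

The expansion (3.7) permits much larger increases of $\gamma$. The following method needs no information about the contact points.

---

**Algorithm 2.** Continuation with extrapolation

Choose $\Gamma_0>1$ and set $\hat x_{-1}\equiv0$. For $i=0,1,\dots$:

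1. For each $\gamma\in\{\Gamma_i,2\Gamma_i,4\Gamma_i\}$, start at $\hat x_{i-1}(\gamma)$ and take damped steps until $|\nabla F_\gamma|\le\Gamma_i^{-4/(n+3)}$.
2. Interpolate the three results by $\hat x_i(\gamma)=\hat v_0+\gamma^{-2/(n+2)}\hat v_1+\gamma^{-2/(n+3)}\hat v_2$.
3. Set $\Gamma_{i+1}=\Gamma_i^{3/2}$.

---

**Theorem 4.5.** *Let $x^*$ be regular. For all large $i$, each inner iteration of Algorithm 2 ends after at most five steps, all of them full. As $\varepsilon\to0$, the algorithm reaches $|x-x^*|\le\varepsilon$ in at most $37\log\log\frac1\varepsilon+O(1)$ Newton steps.*

*Proof.* By Lemma 2.1, every inner iteration terminates, with error at most $\Gamma_i^{-4/(n+3)}$. As a function of $\gamma/\Gamma_i$, the interpolation problem has a fixed invertible Vandermonde matrix. Its weights are therefore uniformly bounded for $\gamma\ge\Gamma_i$. By (3.7),

$$
|\hat x_i(\gamma)-x_\gamma|\lesssim\Gamma_i^{-4/(n+3)}\qquad(\gamma\ge\Gamma_i).
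$$

Since $\|L_\gamma^{-1}\|\lesssim\gamma^{2/(n+2)}$, the starting points at level $i+1$ satisfy $|w-w_\gamma|\lesssim\Gamma_i^{-\kappa}$, where

$$
\kappa=\frac4{n+3}-\frac3{n+2}=\frac{n-1}{(n+2)(n+3)}\ge\frac1{4(n+3)} .
$$

For large $i$, Proposition 4.2(1) applies. The operators $M_\gamma^{-1}$ are bounded and the maps $E_\gamma$ are uniformly Lipschitz on $\mathcal B$. After five steps, therefore,

$$
|\nabla F_\gamma|\lesssim\Gamma_i^{-32\kappa}\le\Gamma_i^{-8/(n+3)}=o\big(\Gamma_{i+1}^{-4/(n+3)}\big).
$$

The results of level $i$ are within $O(\Gamma_i^{-2/(n+3)})$ of $x^*$. Hence $\log\log\frac1\varepsilon/\log\frac32+O(1)$ levels suffice, and $15/\log\frac32<37$. □

**Remark 4.6.** From Proposition 3.4 onward, only the form (2.1) and regularity of $x^*$ were used. These results therefore also hold for regular solutions of linear-quadratic tracking problems with state constraints and data as in (A). One takes the Hessian of the objective as the inner product and translates the unconstrained minimizer to zero.

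## 5. A degenerate example

We finally show that one flat contact point can destroy the uniform bound. Let $\Omega\subset\mathbb R^2$ be the disc of radius $4$, $\omega_0$ the concentric unit disc, and $A=-\Delta$. Take $\alpha=\beta_1=\beta_2=1$, $\psi_1=\psi_2=0$, and one disc-shaped well $\omega_1\Subset\Omega\setminus\overline\omega_0$.

The function $\varphi=A^{-1}\chi_{\omega_1}$ is positive. It is not constant on $\partial\omega_0$, since analyticity would then make it constant on $\Omega\setminus\overline\omega_1$. Choose the polar angle $\theta$ so that $\partial_\theta\varphi\ne0$ at the point $\theta=0$ of $\partial\omega_0$.

Let $q_1$ be this point in the first copy of $\overline\omega_0$, and let $q_2$ be the point $\theta=\pi$ in the second copy. Let $Y$ be the harmonic polynomial with boundary values $1-2\sin^{28}(\theta/2)$. Choose $\chi\in C_c^\infty(\Omega)$ equal to one near $\overline\omega_0$, and set

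$$
u^*=\tfrac12\big(\varphi(q_2)-\varphi(q_1)\big),\qquad f=-\Delta(\chi Y)-u^*\chi_{\omega_1}.
$$

The source $f$ is bounded and vanishes near the town. The point $x^*=(u^*,1)$ has state $Y$ and contact set $\{q_1,q_2\}$. It is optimal because $x^*=-\frac12(a(q_1)+a(q_2))$. It meets every requirement of Definition 3.1 except that the tangential Hessian at $q_1$ vanishes.

**Theorem 5.1.** *For this problem and every $\tau\in(0,1)$, there is $\epsilon_0>0$ with the following property for all large $\gamma$. Let $x_0=x_{\tau\gamma}$ and $x_{l+1}=x_l+s_ld_l$, where $d_l$ is the Newton direction, $0<s_l\le1$, and $F_\gamma(x_l)\le F_\gamma(x_0)$ for all $l$. Then*

$$
|x_l-x_\gamma|\ge\epsilon_0|x_0-x_\gamma|\asymp\gamma^{-2/5}\qquad\text{for all }l\le\epsilon_0\gamma^{1/50}.
$$

*Proof.* Put $\delta=\gamma^{-2/5}$ and $t_j=(a(q_j),x-x^*)$. In this proof, $e_1,e_2$ is the basis dual to $a(q_1),a(q_2)$, and $a_j=(a,e_j)$. Then

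$$
z_x=z_{x^*}+t_1a_1+t_2a_2,\qquad|x|^2=|x^*|^2-t_1-t_2+|x-x^*|^2 .
$$

*Step 1: the sublevel set.* For bounded $x$, the function $z_x$ is bounded in $C^2$. If $t_j>0$, then $z_x\ge t_j/2$ on a region adjacent to $q_j$ of tangential length $\gtrsim t_j^{1/2}$ and depth $\gtrsim t_j$. Here one takes the side on which the first order tangential term is nonnegative. Thus $P(x)\gtrsim\sum_j(t_j)_+^{7/2}$, and

$$
F_\gamma(x)\ge\tfrac12|x^*|^2+\tfrac12(|t_1|+|t_2|)-C\delta .
$$

Apply this first with $\tau\gamma$, using $F_{\tau\gamma}(x_0)\le\frac12|x^*|^2$. We get $|x_0-x^*|+\gamma P(x_0)\lesssim\delta$. Consequently, on the convex set $\mathcal S=\{F_\gamma\le F_\gamma(x_0)\}$,

$$
|x-x^*|\lesssim\delta,\qquad P(x)\lesssim\delta^{7/2}. \tag{5.1}
$$

For $x\in\mathcal S$, the active set splits into parts $\mathcal A_1(x)$ and $\mathcal A_2(x)$, which shrink uniformly to $q_1$ and $q_2$.

Testing $\nabla F_\gamma(x_\gamma)=0$ with $e_1,e_2$ gives $\gamma\int_{\mathcal A_j}z_{x_\gamma}\to\frac12$. The chart (3.6) is available at $q_2$, with $g_2=t_2+O(\delta^2)$. In it, $\int_{\mathcal A_2}z_x$ is asymptotic to a positive constant times $(g_2)_+^{5/2}$. Hence, for some $T>0$,

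$$
t_2(x_\gamma)/\delta\to T,\qquad t_2(x_0)/\delta\to\tau^{-2/5}T. \tag{5.2}
$$

Let $\mathcal S'=\{x\in\mathcal S:t_2\ge T\delta\}$.

*Step 2: the active set near $q_1$ is narrow.* Since $\partial_\theta\varphi(q_1)\ne0$, the function $\vartheta=a_2/a_1$ is a coordinate on the boundary near $q_1$. There

$$
z_x/a_1=t_1+t_2\vartheta-\Psi(\vartheta),
$$

where $\Psi$ is $\vartheta^{28}$ times a smooth positive function. In particular, $\Psi''\asymp\vartheta^{26}$. For $x\in\mathcal S'$, the right side is concave in $\vartheta$ and is maximal at $\vartheta_x=(\Psi')^{-1}(t_2)\asymp w$, where $w=\delta^{1/27}$.

Suppose that the interval $I(x)$ where it is positive is nonempty. Then $\vartheta_x\in I(x)$. Put $\ell=\min(|I(x)|,w)$. The maximum value is $\gtrsim w^{26}\ell^2=\delta\ell^2/w$. By concavity, at least half of this value is attained on half of $I(x)$. The normal derivative is bounded, so

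$$
P(x)\gtrsim(\delta\ell^2/w)^3\ell .
$$

By (5.1), $(\ell/w)^7\lesssim\delta^{1/2-4/27}\le\delta^{7/20}$. Therefore $|I(x)|\lesssim w\delta^{1/20}$.

The radial derivative of $z_x$ is positive near $q_1$, so $\mathcal A_1(x)$ projects radially into $I(x)$. If $x,x'\in\mathcal S'$ and $\mathcal A_1(x)\cap\mathcal A_1(x')\ne\emptyset$, it follows that

$$
|t_2(x)-t_2(x')|=|\Psi'(\vartheta_x)-\Psi'(\vartheta_{x'})|\lesssim\delta^{21/20}. \tag{5.3}
$$

*Step 3: every step within $\mathcal S'$ obeys the bound in* (5.3). Let $x$ and $x'=x+sd$ lie in $\mathcal S'$, where $0<s\le1$, and put $d_2=(a(q_2),d)$. The point $x+d$ minimizes the quadratic function

$$
\tilde x\mapsto\tfrac12|\tilde x|^2+\tfrac\gamma2\int_{\{z_x>0\}}z_{\tilde x}^2 .
$$

Comparing its values at $x$ and $x+d$ gives $H_\gamma(x)[d]\lesssim\delta+|d|$. The set $\mathcal A_2(x)$ lies within $O(\delta^{1/2})$ of $q_2$, and $\gamma|\mathcal A_2(x)|\asymp\delta^{-1}$. Hence $d_2^2/\delta\lesssim H_\gamma(x)[d]$, and

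$$
d_2^2\lesssim\delta(\delta+|d|).
$$

If $|d|\ge\delta^{1/2}$, then $s|d|\lesssim\delta$ by (5.1). Thus $s|d_2|\lesssim\delta^{5/4}$, which suffices.

If $|d|<\delta^{1/2}$, then $|z_{x+d}|\lesssim\delta^{3/4}$ and $|a_1|\lesssim\delta^{1/2}$ on $\mathcal A_2(x)$. Test the Newton equation $x+d+\gamma\int_{\{z_x>0\}}z_{x+d}\,a=0$ with $e_1$. The contribution of $\mathcal A_2(x)$ is $O(\delta^{1/4})$, so

$$
\gamma\int_{\mathcal A_1(x)}z_{x+d}\,a_1=\tfrac12+o(1)>0 .
$$

At some point of $\mathcal A_1(x)$, therefore, both $z_x$ and $z_{x+d}$ are positive. So is $z_{x'}$, and (5.3) applies.

*Step 4: counting steps.* Fix $T'$ with $T<T'<\tau^{-2/5}T$. For large $\gamma$, a step starting at $t_2\ge T'\delta$ cannot leave $\mathcal S'$. Otherwise it could be shortened to end at $t_2=T\delta$, contradicting Step 3.

Each such step thus lowers $t_2$ by at most $O(\delta^{21/20})$. By (5.2), the inequality $t_2(x_l)\ge T'\delta$ persists for $\gtrsim\delta^{-1/20}=\gamma^{1/50}$ steps. During these steps $|x_l-x_\gamma|\gtrsim\delta$, whereas $|x_0-x_\gamma|\asymp\delta$ by (5.1) and (5.2). □

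By Remark 3.2 and Theorem 3.3, adding arbitrarily weak white noise to this source on any nonempty open set $D\Subset\Omega\setminus\overline\omega_0$ almost surely gives a zero or regular solution. In the regular case the bounds of Section 4 hold again.
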